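# On semi-supervised learning across a thin valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cholaquidis, Fraiman and Sued proved that one labelled point per class suffices for consistent classification when the density of the unlabelled data has a valley along a regular decision boundary. We determine, up to constant factors, how many unlabelled points this takes when the valley has width $w$ and depth $\varepsilon$ and the boundary has positive reach.

Their self-training algorithm needs of the order of $(\varepsilon w)^{-2}$ points in every dimension $d\ge2$. We show that no rule needs fewer when $d\ge4$, and that the optimal number in the plane is $\varepsilon^{-2}w^{-3/2}$. Our main result is that in dimension three the algorithm can be improved by a factor $\log(1/w)$, and by no more. The gain comes from exceptional points at which a surface of bounded curvature is unusually close to a quadric at most scales. The lower bound comes from a random surface whose tangencies with an independent copy form a subcritical branching process.

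*Semi-supervised learning; Valley condition; Positive reach; Minimax lower bound.*

## 1 Introduction

Castelli and Cover (1995) showed that very few labels are needed once the unlabelled data identify the classes. Cholaquidis, Fraiman and Sued (2020), hereafter CFS, obtained a nonparametric result of this kind. Their self-training algorithm attains the Bayes risk as the number $l$ of unlabelled points grows, with a fixed labelled sample. Its main hypothesis is a valley condition, under which the density near the decision boundary increases with the distance to it. The geometric hypotheses are verified for sets of positive reach.

That theorem does not say how pronounced the valley must be for a given $l$, or whether another rule could use a fainter one. We answer both questions for a valley of width $w$ and depth $\varepsilon$.

Quantitative results under cluster assumptions include Rigollet (2007), Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2013). The procedure of Singh, Nowak and Zhu resolves margins wider than $l^{-1/d}$, up to logarithms. Chaudhuri et al. (2014) show that about $\varepsilon^{-2}w^{-d}$ points are necessary and sufficient for cluster trees, where the separating surface need not be regular.

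The closest work on smooth thin structures concerns detection. Arias-Castro, Donoho and Huo (2006) detect curves in a planar point cloud by counting points in thin strips. Arias-Castro, Candès and Durand (2011) scan over bands around smooth surfaces in Gaussian noise. In our notation, their guarantee requires $l\varepsilon^2w$ to exceed the metric entropy $w^{-(d-1)/2}$. For curves they prove a lower bound within a power of a logarithm, and they leave open its extension to surfaces.

We find that the number of unlabelled points needed for a small fixed error has the following order as $w\to0$.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| CFS algorithm, best bandwidth | $\varepsilon^{-2}w^{-2}$ | $\varepsilon^{-2}w^{-2}$ | $\varepsilon^{-2}w^{-2}$ |
| Best rule | $\varepsilon^{-2}w^{-3/2}$ | $\varepsilon^{-2}w^{-2}/\log(1/w)$ | $\varepsilon^{-2}w^{-2}$ |

More generally, Theorems 1 and 2 give the order of the optimal sample size for every target error down to a constant multiple of $w$.

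Dimension three is critical. Put $\theta=l\varepsilon^2w^2$. A box of size $r\times r\times r^2$ laid along the valley has squared signal-to-noise ratio of order $\theta$ at every scale $r\ge\sqrt w$. Both self-training and the entropy bound require $\theta$ to be large. Nevertheless the classes can be recovered when $\theta\to0$: for small $\theta$ the minimax error behaves like $\min\{1,we^{\Theta(1/\theta)}\}$.

The reason is that a surface of bounded curvature has points where, at most scales, boxes thinner by a factor $\log(1/w)$ still fit. Lemma 3 makes this precise. It is a variant of the theorem of Bourgain (1993) on points of finite vertical variation of harmonic functions (see also O'Neill, 2001), and we prove the version we need. The lower bound uses the second moment method with a prior whose independent copies overlap little. This idea is due, for paths, to Benjamini, Pemantle and Peres (1998), and was used for detection by Arias-Castro et al. (2008).

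Section 2 fixes the model and Section 3 gives the lower bound. Sections 4 and 5 describe and analyse a rule that attains it. Section 6 treats the CFS algorithm, Section 7 discusses the assumptions, and Section 8 concludes. The proofs are in Appendix A, with the geometric tools in Appendix B.

## 2 Notation and set-up

Let $d\ge2$ and $m=d-1$. We write $|x|$ for the Euclidean norm, $|A|$ for volume or area, $B(x,r)$ for the open ball, and $\|\cdot\|_A$ for the supremum norm on $A$. The support is contained in $S=\overline{B}(0,3)$. Densities are taken with respect to the uniform probability $\mu$ on $S$. We fix $\tau\in(0,1/4]$. Positive constants $c,C$ depend only on $d$ and $\tau$, and may change from line to line.

Let $\Gamma\subset\overline B(0,2)$ be a compact connected $C^2$ hypersurface without boundary, with reach at least $\tau$. A signed distance $s$ to $\Gamma$ equals $\operatorname{dist}(\cdot,\Gamma)$ on one side and $-\operatorname{dist}(\cdot,\Gamma)$ on the other. Let $\mathcal G$ be the set of all such functions.

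We observe an iid sample $X_1,\dots,X_l$ with density $f$ and two labelled points $(x_0,0)$, $(x_1,1)$. For $0<w\le\tau/2$ and $0<\varepsilon\le1$, the class $\mathcal P(w,\varepsilon)$ is defined by four assumptions.

- **A1.** Regular boundary: the Bayes rule is $g^*=\mathbb I_{\{s>0\}}$ for some $s\in\mathcal G$.
- **A2.** Valley condition: $f\le2$, and there is a nondecreasing $F:[0,\tau]\to[0,2]$ such that $f=F(|s|)$ where $|s|<\tau$, and $f\ge F(\tau)$ on the rest of $S$.
- **A3.** Width and depth: $F(2w)-F(w)\ge\varepsilon$.
- **A4.** Good training set: $x_0,x_1\in\overline B(0,2)$, $s(x_0)\le-\tau$ and $s(x_1)\ge\tau$.

The minimax error is
$$R=\inf_{\hat g}\ \sup_{\mathcal P(w,\varepsilon)}\mathbb P\{\hat g(X)\ne g^*(X)\},$$
where $X$ is a new point with density $f$ and $\hat g$ may be randomized. CFS score the labels given to the sample itself. By exchangeability, that problem with $l+1$ points has the same minimax error. The error bounds the excess risk from above, and equals it when labels are deterministic.

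The results are stated in terms of
$$\theta=l\varepsilon^2w^2,\qquad I(W)=\theta\int_w^Wv^{(d-5)/2}\,dv,\qquad C_0w\le W\le1,$$
where $W$ is the target error and $C_0$ is a large constant. Thus $I(W)\asymp\theta w^{-1/2}$ if $d=2$, $I(W)=\theta\log(W/w)$ if $d=3$, and $I(W)\asymp\theta W^{(d-3)/2}$ if $d\ge4$.

## 3 A lower bound for every rule

Let $\Sigma$ be the unit sphere and $e\in\Sigma$. For $\varphi:\Sigma\to\mathbb R$ with $\|\varphi\|_{C^2}\le c_0$, put $\Gamma_\varphi=\{(1+\varphi(z))z:z\in\Sigma\}$. If $c_0$ is small, this surface is convex with principal curvatures at most 2, so its reach is at least $1/2$. Let class 1 be its interior, and take $x_1=0$, $x_0=2e$. With $T_\varphi$ the closed $w$-neighbourhood of $\Gamma_\varphi$, define the *trench*
$$f_\varphi=\frac{1-\varepsilon\mathbb I_{T_\varphi}}{1-\varepsilon\mu(T_\varphi)}.\tag{1}$$
For small $w$, this problem belongs to $\mathcal P(w,\varepsilon)$.

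We now draw $\varphi$ at random. Central projection from the cube $[-1,1]^d$ divides $\Sigma$ into $2d$ faces. Each has coordinates in $[-1,1]^m$, which extend smoothly beyond the face. Take integers $\rho^{-1}\ge8$ and $b\ge4$. The *cells of generation $k$* are the subcubes of side $\ell_k=\rho b^{-k}$ that tile the faces. For a cell $Q$, let $z_Q$ be the coordinates rescaled so that $Q=[0,1]^m$.

Choose $K\ge0$ and amplitudes $A_k=a_k\ell_k^2$, $0\le k\le K$, such that
$$\sum_{k}a_k\le\alpha,\qquad \frac12\le\frac{a_{k+1}}{a_k}\le2,\qquad w\le A_K\le2b^2w,\tag{2}$$
where $\alpha$ is a small constant. Let $\chi$ be smooth, equal to 1 on $[0,1]^m$ and supported in $(-1,2)^m$. Set
$$\Phi=\sum_{k<K}\Phi_k,\qquad \Phi_k=A_k\sum_{Q\text{ of generation }k}\chi(z_Q)\,(\xi_Q+\zeta_Q\cdot z_Q),$$
where the $(\xi_Q,\zeta_Q)$ are independent and uniform on $[-1,1]^d$. In the coordinates of every face,
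$$|\nabla^i\Phi_k|\le CA_k\ell_k^{-i},\qquad 0\le i\le3,\tag{3}$$
with $C$ independent of $b$. Hence $\|\Phi\|_\infty\le C\alpha\rho^2$ and $\|\Phi\|_{C^2}\le C\alpha\le c_0/2$.

Let $\Phi'$ be an independent copy. Write $D=\Phi-\Phi'$ and $D_k=\sum_{j<k}(\Phi_j-\Phi_j')$. All cells of generation 0 are called *active*. A cell of generation $k\ge1$ is active if its parent is active and it contains a point where
$$|D_k|\le C_1A_k\quad\text{and}\quad|\nabla D_k|\le C_1A_k/\ell_k.$$
Let $Z_k$ be the number of active cells of generation $k$. The first lemma bounds the overlap of the two trenches by these counts, and the second shows that the counts die out.

**Lemma 1.** *If $C_1$ is large enough, independently of $b$, then*
$$|\{z\in\Sigma:|D(z)|\le4w\}|\le Cb^2w\sum_{k=0}^KZ_k\,\ell_k^m/A_k .$$

**Lemma 2.** *If $b$ is large enough, there is $t_0>0$ such that $\mathbb E\exp(t\sum_{k\le K}Z_k)\le\exp(2tZ_0)$ for $0\le t\le t_0$. Neither $b$ nor $t_0$ depends on $\rho$, $K$ or the $a_k$.*

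From now on $C_1$ and $b$ are fixed. Put $\theta_*=\theta\max_k\ell_k^{d-3}/a_k$.

**Proposition 1.** *Let $\|\varphi\|_{C^2}\le c_0/2$. Let $\mathbb Q_\varphi$ be the law of $l$ points obtained by drawing $\Phi$ and then sampling from $f_{\varphi+\Phi}$. If $\theta_*\le c$, then*
$$1+\chi^2(\mathbb Q_\varphi,\mu^{\otimes l})\le\exp(C\theta_*Z_0).$$

Taking $\rho=1/8$ shows that the sample is asymptotically indistinguishable from a uniform one when $\theta_*\to0$. Optimizing the $a_k$ and applying Fano's inequality gives the lower bound.

**Theorem 1.** *Let $C_0w\le W\le1$. If $I(W)\le c$, then $R\ge cW$. This already holds for the trenches (1).*

## 4 Algorithm

Fix $W\ge C_0w$ smaller than a suitable constant; if $d=2$, take $W=C_0w$. Draw a Poisson number with mean $l/2$ and keep that many sample points, answering arbitrarily if the number exceeds $l$. Write $N(A)$ for the number of retained points in $A$. The constants $r_0,y_0,\kappa,C_2,C_3,C_4$ below are fixed in the proofs.

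**Planks.** Let $s'\in\mathcal G$ be a candidate and $B(x,r)$ a ball with $C_2\sqrt W\le r\le r_0$ and $|s'(x)|\le r/4$. Put $\nu'=\nabla s'(x)$. In the hyperplane $\nu'^\perp$ take a cube centred at 0, made of $M=\lfloor r/(d\sqrt W)\rfloor^m$ subcubes of side $\sqrt W$. For $z$ in this cube there is a unique $t'(z)\in[-r/2,r/2]$ with $s'(x+z+t'(z)\nu')=0$. The *plank* over a subcube $Q$ is
$$\{x+z+t\nu':z\in Q,\ |t-t'(z)|\le W\}.$$
The $M$ planks are disjoint and lie in $B(x,r)\cap S$.

Subtracting $t'(z)$ and rescaling turns a plank into $[-\frac12,\frac12]^m\times[-1,1]$. In these coordinates the data form a Poisson process of intensity $nf$, and $w$ becomes $\omega$, where
$$n=\frac{lW^{(d+1)/2}}{2|S|},\qquad\omega=\frac wW .$$

**The score of a plank.** If $d\ne3$, the score is $N(\text{plank})/(2n)+\varepsilon\omega/2$.

If $d=3$, put $K=\lfloor\frac12\log(1/\omega)\rfloor$ and $y_k=2^{-k}y_0$. A *chain* consists of a centre $z^*\in y_K\mathbb Z^2$ with $|z^*|\le1/8$, and polynomials $q_1,\dots,q_K$ on $\mathbb R^2$ of degree at most two with integer coefficients, such that
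$$\sum_{k=1}^K\|q_k-4q_{k-1}(\cdot/2)\|^{1/8}\le C_3K.\tag{4}$$
Here $q_0=0$, and the norm is the largest absolute value of a coefficient. Put
$$P_k(z)=\frac{y_k^2}{K}\,q_k\Big(\frac{z-z^*}{y_k}\Big),\qquad\delta_k=\frac{C_4y_k^2}{K},$$
and form the disjoint sets
$$B_k=\{(z,t):y_k/2<|z-z^*|\le y_k,\ |t-P_k(z)|\le\delta_k\}.$$
The value of the chain is the $\lceil K/4\rceil$-th smallest of the numbers
$$\frac{N(B_k)}{n|B_k|}+\frac{\varepsilon\omega}{4\delta_k},\qquad 1\le k\le K,\tag{5}$$
where (5) is replaced by $+\infty$ if $B_k$ is not contained in the plank. The score is the smallest value of a chain.

The rule combines the scores from coarse to fine, stopping in the manner of Lepski (1990).

**Initialization.** Take a $W$-net $\mathcal N$ of $S$ with at most $CW^{-d}$ points. For each ball $B(x,r)$ used below, fix a maximal $W/8$-separated subset of $\mathcal G$ for $\|\cdot\|_{B(x,r)}$. Assign to each candidate $s'$ a *representative* in this subset within distance $W/8$.

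Let $\Lambda(s';x,r)$ be the lower median of the scores of the representative's planks. If the representative exceeds $r/4$ in absolute value at $x$, set $\Lambda(s';x,r)=-\infty$. Put $\Lambda_0(s')=\max_{x\in\mathcal N}\Lambda(s';x,r_0^2)$.

**Step $j$.** For each $x\in\mathcal N$, run through $j=0,1,\dots$ while $r_j=2^{-j}r_0\ge C_2\sqrt W$. Among candidates with $s'(x_0)<0<s'(x_1)$, let $\hat s_j$ minimize
$$\Lambda_j(s')=\max\{\Lambda_0(s'),\Lambda(s';x,r_0),\dots,\Lambda(s';x,r_{j-1})\}.$$
If $|\hat s_j(x)|>\kappa r_j^2$, label $x$ by the sign of $\hat s_j(x)$ and stop. If this never happens, label $x$ arbitrarily.

**Output.** Each point of $S$ receives the label of a nearest point of $\mathcal N$.

## 5 Optimality of the algorithm

Let $\lambda=F(2W)$; the algorithm does not know this level. A plank is *outer* if $f\ge\lambda$ on it. It is *inner* if $f\le\lambda$ on it and, in the rescaled coordinates, $f\le\lambda-\varepsilon$ on $\{|t-\gamma(z)|\le\omega\}$ for some function $\gamma$ with $|\gamma|\le1/4$ and $\|\gamma\|_{C^2}\le C_5$. The constant $C_5$ comes from Lemma 4(a) in Appendix B.

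For $d=3$, define
$$\beta_k(z)=y_k^{-2}\min_{\deg P\le2}\frac1{|B(z,y_k)|}\int_{B(z,y_k)}|\gamma-P| .$$
Taylor's formula gives only $\beta_k\le C$. The next lemma finds a point where most of $\beta_1,\dots,\beta_K$ are $O(1/K)$.

**Lemma 3.** *Let $y_0$ be a sufficiently small constant, and let $\|\gamma\|_{C^2}\le C_5$ on $[-\frac12,\frac12]^2$. For every $K\ge1$ there is $z^*\in y_K\mathbb Z^2$ with $|z^*|\le1/8$ and*
$$\sum_{k=1}^K\big(K\beta_k(z^*)\big)^{1/8}\le CK .$$

**Proposition 2.** *For every $\eta>0$ there is $C_\eta$ such that the following holds when $I(W)\ge C_\eta$. An inner plank has score greater than $\lambda$ with probability at most $\eta$. An outer plank has score at most $\lambda$ with probability at most $\eta$.*

**Theorem 2.** *Let $C_0w\le W\le1$. If $I(W)\ge C$, then $R\le CW$.*

Solving for $W$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $w\le c$.*

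1. *If $d=2$, then $R\ge c$ when $\theta\le c\sqrt w$, and $R\le Cw$ when $\theta\ge C\sqrt w$.*
2. *If $d=3$ and $\theta\le c$, then*
$$c\min\{1,we^{c/\theta}\}\le R\le Cwe^{C/\theta}.$$
3. *If $d\ge4$ and $\theta\le cw^{-(d-3)/2}$, then $R\asymp\min\{1,\theta^{-2/(d-3)}\}$.*

In particular, the narrowest usable valley of fixed depth in $\mathbb R^3$ has width of order $(l\log l)^{-1/2}$.

## 6 The self-training algorithm

The CFS algorithm has a bandwidth $h$, which tends to zero in their analysis. At each step it considers the unlabelled points within distance $h$ of a labelled point. It selects one whose labelled neighbours vote most one-sidedly and gives it the majority label. Ties are broken in favour of the largest *count*, the number of sample points in $B(X_i,h)$.

Let $L_h$ be the expected fraction of the sample that does not receive its Bayes label.

**Theorem 3.** *There is $h_0>0$ such that, for $w,h\le h_0$:*

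1. *If $h\ge4w$, then $L_h\le C(h+h^{1-d}\theta^{-1/2})$ throughout $\mathcal P(w,\varepsilon)$.*
2. *For every $\theta_0<\infty$ there is $c(\theta_0)>0$ such that $L_h\ge c(\theta_0)$ for the trench (1) with $\varphi=0$, whenever $\theta\le\theta_0$.*

So, as $w\to0$, some choice of bandwidths $h\to0$ makes the algorithm uniformly consistent if and only if $\theta\to\infty$. By Corollary 1, this condition is necessary for all rules exactly when $d\ge4$.

## 7 Some remarks regarding the assumptions

1) Hypothesis H6 of CFS compares $f$ at distances below $h$ and above $\delta$ from the boundary, for all small $h<\delta$. It therefore makes $f$ monotone in the distance, as in A2. The gap in H6 must be allowed to depend on $h$, since otherwise $f$ would jump at every distance. Assumption A3 quantifies one such gap.

2) The trenches (1) are discontinuous and only weakly monotone. Each is an $L^1$ limit of densities in $\mathcal P(w,\varepsilon)$ with the same boundary and with $F$ positive, continuous and strictly increasing. Since $l$ is fixed in Theorem 1, the theorem also holds under these restrictions.

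3) The logarithm in dimension three depends on bounded curvature, and not merely on the number of available scales. Take $a_k=\alpha$ for all $k$, dropping the first condition in (2). Then $\Phi$ is still small in $C^1$, and by (3) its gradient has modulus of continuity $C\delta\log(1/\delta)$. The proofs of Proposition 1 and Theorem 1 apply with $\rho=1/8$ and $\theta_*=\theta/\alpha$. For these slightly rougher boundaries, every rule has worst-case error at least $c$ when $\theta\le c$.

## 8 Concluding remarks

Under the valley condition and positive reach, the sample size that the CFS algorithm needs for a small fixed error is optimal in dimension four and above. It can be reduced by exactly a logarithmic factor in dimension three, and by a factor $w^{-1/2}$ in the plane.

We have not matched the two constants in the exponent of Corollary 1 for $d=3$, and we have not studied errors much smaller than $w$. The rule of Section 4 uses $w$ and $\varepsilon$. A plank score involves only polynomially many chains, but the search over candidates is not efficient.

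## Appendix A

*Proof of Lemma 1.* The sphere is covered by the active cells of generation $K$ and the inactive children of active cells. By (2), a cell of the first kind has area at most $C\ell_K^m\le Cb^2w\ell_K^m/A_K$.

Let $Q$ be a cell of the second kind, of generation $k$, and put $\sigma=A_k/\ell_k$. Let $P$ be the Taylor polynomial of degree two of $D_k$ at a corner of $Q$. Sum (3) over $j\ge k$ for $i=0,1$, and over $j<k$ for $i=3$. The sums are geometric, so on $Q$
$$|D-D_k|\le C'A_k,\qquad|\nabla D_k-\nabla P|+|\nabla D-\nabla P|\le C'\sigma,$$
with $C'\ge1$ independent of $b$. Take $C_1=4+(2\sqrt m+1)C'$.

At a point of $Q$ with $|D|\le4w$ we have $|D_k|\le C_1A_k$, because $w\le A_k$. Since $Q$ is inactive, $|\nabla D_k|>C_1\sigma$ there. Hence $|\partial_iP|\ge2C'\sigma$ for some $i$.

The function $\partial_iP$ is affine. On a line in direction $i$, the last inequality therefore defines at most two intervals. On each, $D$ is monotone with slope at least $\sigma$ in absolute value. Thus
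$$|Q\cap\{|D|\le4w\}|\le Cw\ell_k^{m-1}/\sigma=Cw\ell_k^m/A_k .$$
An active cell has $b^m$ children, and $b^m\ell_k^m/A_k\le2b^2\ell_{k-1}^m/A_{k-1}$. Summing proves the lemma. ∎

*Proof of Lemma 2.* Constants in this proof do not depend on $b$, and we assume $b\ge2C_1$. Fix an active cell $Q$ of generation $k<K$. Condition on all coefficients of both copies except $(\xi,\zeta)=(\xi_Q,\zeta_Q)$. In the coordinates $z=z_Q$,
$$D_{k+1}/A_k=\psi(z)+\xi+\zeta\cdot z\quad\text{on }[0,1]^m,$$
where $\psi$ is fixed and $|\nabla^3\psi|\le C$ by (3). A child of $Q$ has side $1/b$. It can be active only if it contains a point with
$$|\nabla\psi(z)+\zeta|\le2C_1/b,\qquad|\psi(z)+\xi+\zeta\cdot z|\le2C_1/b^2.\tag{6}$$

The Hessian $H=\nabla^2\psi(0)$ may be large, but $|\nabla^2\psi-H|\le C$. Let $h_i$ be its eigenvalues, put $H_i=1+|h_i|$, and use its eigenvectors as axes. For a given child, the first condition in (6) confines $\zeta$ to a box with sides $CH_i/b$. This has probability at most $C\prod_i\min\{1,H_i/b\}$.

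That condition also requires $|\nabla\psi(0)+Hz|\le C$. Such points of the unit cube lie in a box with sides $C/H_i$, which meets at most $C\prod_i(1+b/H_i)$ children. Multiplying the two bounds, the expected number of children that satisfy the first condition somewhere is at most $C$.

Now fix $\zeta$, and let $z,z'$ satisfy the first condition in the same child. The trapezoidal rule gives
$$|\psi(z)-\psi(z')+\zeta\cdot(z-z')|\le\frac{2C_1}b|z-z'|+C|z-z'|^3\le Cb^{-2}.$$
So the second condition confines $\xi$ to an interval of length $Cb^{-2}$. The number $Z(Q)$ of active children therefore has conditional mean at most $Cb^{-2}$. Choose $b$ so that this is at most $1/4$.

Split the cells of generation $k$ into $L\le C$ classes so that no cell meets the support of the term of another cell in its class. Given all other coefficients, the variables $Z(Q)$ in one class are independent and bounded by $b^m$. Let $t_0=(2Lb^m)^{-1}$. Hölder's inequality and the bound $e^u\le1+2u$ on $[0,1]$ give, for $t\le t_0$,
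$$\mathbb E\big[e^{2tZ_{k+1}}\mid\text{generations}<k\big]\le e^{tZ_k}.$$
Apply this for $k=K-1,\dots,0$ to $\mathbb E\exp(t\sum_{k<K}Z_k+2tZ_K)$. ∎

*Proof of Proposition 1.* Write $T,T'$ for the trenches of $\varphi+\Phi$ and $\varphi+\Phi'$. For small $w$, (1) gives
$$\int f_{\varphi+\Phi}f_{\varphi+\Phi'}\,d\mu=1+\frac{\varepsilon^2\big(\mu(T\cap T')-\mu(T)\mu(T')\big)}{(1-\varepsilon\mu(T))(1-\varepsilon\mu(T'))}\le1+2\varepsilon^2\mu(T\cap T').$$
Both radial functions are small in $C^1$, so each trench lies within radial distance $2w$ of its surface. Hence $\mu(T\cap T')\le Cw\,|\{|D|\le4w\}|$. By Lemma 1 and the identity $\ell_k^m/A_k=\ell_k^{d-3}/a_k$,
$$1+\chi^2=\mathbb E\Big(\int f_{\varphi+\Phi}f_{\varphi+\Phi'}\,d\mu\Big)^l\le\mathbb E\exp\Big(C\theta_*\sum_kZ_k\Big).$$
Lemma 2 finishes the proof. ∎

*Proof of Theorem 1.* Take $\rho=1/\lceil8/\sqrt W\rceil$, so that $\rho^2\asymp W$ and $Z_0\ge64$. Set
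$$a_k=\alpha2^{k-K-1}\ \ (d=2),\qquad a_k=\frac{\alpha}{1+\log(\rho^2/w)}\ \ (d=3),\qquad a_k=\alpha2^{-k-1}\ \ (d\ge4).$$
In each case let $K$ be the largest integer for which $A_K\ge w$. For $C_0$ large we have $K\ge0$, and (2) holds; for $d=3$ note that $K\le\log(\rho^2/w)$. The ratio $\ell_k^{d-3}/a_k$ is largest at $k=K$ if $d=2$, constant if $d=3$, and largest at $k=0$ if $d\ge4$. Therefore $\theta_*\le CI(W)/\alpha$.

In each cell $Q$ of generation 0, place a rescaled smooth bump $\varphi_Q$ of height $c\rho^2$ supported inside $Q$. For $\sigma\in\{0,1\}^{Z_0}$, the function $\varphi_\sigma=\sum\sigma_Q\varphi_Q$ then has $C^2$ norm at most $c_0/2$. Let $G_\sigma$ be the interior of $\Gamma_{\varphi_\sigma}$.

The Varshamov–Gilbert bound (Tsybakov, 2009) provides at least $2^{Z_0/8}$ words at mutual Hamming distance at least $Z_0/8$. For these, $\mu(G_\sigma\triangle G_{\sigma'})\ge4c_1\rho^2$, where $c_1$ does not depend on $\alpha$. Fix $\alpha$ so small that adding $\Phi$ changes the interior by at most $c_1\rho^2$ in $\mu$-measure.

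Draw $\sigma$ uniformly from these words and sample from $\mathbb Q_{\varphi_\sigma}$. By Proposition 1, the mutual information between $\sigma$ and the sample is at most
$$\max_\sigma\log\big(1+\chi^2(\mathbb Q_{\varphi_\sigma},\mu^{\otimes l})\big)\le CI(W)Z_0 .$$
By Fano's inequality, every estimator of $\sigma$ errs with probability at least
$$1-\frac{CI(W)Z_0+\log2}{(Z_0/8)\log2}\ge\frac12$$
when $I(W)\le c$.

If $\mu\{\hat g\ne g^*\}<c_1\rho^2$, the set $G_\sigma$ nearest to $\{\hat g=1\}$ identifies $\sigma$. Hence $\mu\{\hat g\neq g^*\}\ge c_1\rho^2$ with probability at least $1/2$. The density is at least 1 outside a set of measure $Cw$. So $R\ge(c_1\rho^2-Cw)/2\ge cW$ for $C_0$ large. ∎

*Proof of Lemma 3.* Multiply $\gamma$ by a cutoff equal to 1 on $B(0,1/4)$, so that it becomes a compactly supported function on $\mathbb R^2$. Let $p_y(z)=y/(2\pi(|z|^2+y^2)^{3/2})$ be the Poisson kernel. It satisfies $p_y*p_{y'}=p_{y+y'}$. Its derivatives of order $i$ in $(z,y)$ are bounded by $C_iy^{-i}p_y$. Also
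$$p_{y'}(z')\le C(1+|z-z'|/y)^3p_y(z)\qquad\text{for }y/4\le y'\le4y.\tag{7}$$

Let $\Delta$ be the Laplacian and $u_k=p_{y_k}*\Delta\gamma$. Then $|u_k|\le C$ and $u_k=p_{y_{k+1}}*u_{k+1}$. Define
$$o_k(z)=\int|u_{k+1}(z')-u_k(z)|\,p_{y_{k+1}}(z'-z)\,dz',\qquad O_k=\sum_{j\ge k}4^{k-j}\,p_{y_k-y_j}*o_j,$$
where convolution with $p_0$ is the identity. We have $o_k(z')\le2\,(p_{y_{k+1}}*|u_{k+1}-u_k(z)|)(z')$ for any $z,z'$. Together with (7), this gives
$$O_k(z')\le C(1+|z-z'|/y_k)^3\,O_k(z).\tag{8}$$

*Step 1: the $O_k$ control the $\beta_k$.* Put $U_y=p_y*\gamma$, $J_y=U_y-y\partial_yU_y+\frac12y^2\partial_y^2U_y$ and $v_y=y\,\partial_y(p_y*\Delta\gamma)$. Since $U$ is harmonic, $\partial_yJ_y=-\frac12yv_y$. Also $J_y\to\gamma$ as $y\to0$. Hence
$$\gamma=J_{2y_0}+\sum_{j\ge0}\gamma_j,\qquad\gamma_j=\frac12\int_{y_j}^{2y_j}y\,v_y\,dy .$$
For $y\in[y_j,2y_j]$ and any fixed $z$, we can write $v_y=y\,(\partial_yp_{y-y_{j+1}})*(u_{j+1}-u_j(z))$. The kernel bounds then give
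$$|\gamma_j(z)|\le Cy_j^2o_j(z),\qquad\|\nabla^3\gamma_j\|_{B(z,y_j)}\le Cy_j^{-1}o_j(z).$$
Approximate $J_{2y_0}+\sum_{j\le k}\gamma_j$ on $B(z,y_k)$ by its Taylor polynomial of degree two. For $j>k$, the average of $|\gamma_j|$ on this ball is at most $Cy_j^2\,(p_{y_k-y_j}*o_j)(z)$. Therefore
$$\beta_k(z)\le C\Big(2^{-k}+\sum_{j\le k}2^{j-k}O_j(z)\Big).\tag{9}$$

*Step 2: a random point.* Define a Markov chain with $V_0=0$. Given $V_k=z$, let $V_{k+1}$ have density
$$p_{y_{k+1}}(z'-z)\big[1+\tfrac14(\epsilon(z')-\bar\epsilon)\big].$$
Here $\epsilon(z')$ is the sign of $u_{k+1}(z')-u_k(z)$, and $\bar\epsilon$ is its mean under $p_{y_{k+1}}(\cdot-z)$. The bracket lies in $[1/2,3/2]$, and
$$\mathbb E[u_{k+1}(V_{k+1})-u_k(V_k)\mid V_k]=\tfrac14o_k(V_k).$$
The $u_k$ are bounded, so telescoping gives $\sum_k\mathbb E\,o_k(V_k)\le C$. The lower bound on the bracket gives $(p_{y_k-y_j}*o_j)(V_k)\le2^{j-k}\mathbb E[o_j(V_j)\mid V_k]$ for $j\ge k$. Consequently
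$$\sum_k\mathbb E\,O_k(V_k)\le C.\tag{10}$$

Let $z^*$ be a point of $y_K\mathbb Z^2$ nearest to $V_K$. The upper bound on the bracket gives $\mathbb E|z^*-V_k|^{1/2}\le Cy_k^{1/2}$ for $k\le K$, with an absolute constant. In particular, $|z^*|\le1/8$ with probability at least $1/2$ if $y_0$ is small. By (8) and Young's inequality,
$$(KO_k(z^*))^{1/8}\le CKO_k(V_k)+C(1+|z^*-V_k|/y_k)^{3/7}.$$
So (10) yields $\mathbb E\sum_{k\le K}(KO_k(z^*))^{1/8}\le CK$. By (9) and the subadditivity of $t^{1/8}$, the same bound holds with $\beta_k$ in place of $O_k$. Markov's inequality now gives a realization of $z^*$ with both required properties. ∎

*Proof of Proposition 2.* We use the following tail bound. A Poisson variable with mean at most $2V$ deviates from its mean by $uV$ or more, for $u\le1$, with probability at most $2e^{-cVu^2}$.

Suppose first that $d\ne3$. The average of $f$ is at most $\lambda-\varepsilon\omega$ on an inner plank and at least $\lambda$ on an outer one. Moreover $n\varepsilon^2\omega^2\asymp\theta W^{(d-3)/2}\ge cI(W)$, where for $d=2$ we use $W=C_0w$. The tail bound gives the result.

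Now let $d=3$. We have $|B_k|\asymp y_k^2\delta_k$. For $C_0$ large we also have $K\ge C_4$ and $\delta_k\ge2\omega$ for all $k\le K$. Thus $N(B_k)/(n|B_k|)$ deviates from its mean by $\varepsilon\omega/(4\delta_k)$ or more with probability at most
$$2\exp(-cn\varepsilon^2\omega^2y_k^2/\delta_k)\le2\exp(-c\theta K)\le2e^{-cI(W)}=:\pi .$$

*Outer planks.* There are at most $C4^K$ centres. The differences in (4) lie in $\mathbb Z^6$ and determine the $q_k$. The number of sequences satisfying (4) is therefore at most
$$e^{C_3K}\Big(\sum_{q\in\mathbb Z^6}e^{-\|q\|^{1/8}}\Big)^K\le e^{CK}.$$
Within a chain, the counts are independent. Each number (5) is at most $\lambda$ with probability at most $\pi$. So the score is at most $\lambda$ with probability at most $e^{CK}2^K\pi^{K/4}$, which is at most $\eta$ for large $I(W)$.

*Inner planks.* Take $z^*$ from Lemma 3. Define $q_k$ by rounding the coefficients of the rescaled polynomial that attains $\beta_k=\beta_k(z^*)$. The average of $|\gamma-P_k|$ on $B(z^*,y_k)$ is then at most $(K\beta_k+C)y_k^2/K$. All norms on quadratic polynomials are equivalent. Hence $\|q_1\|\le CK$ and, for $k\ge2$,
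$$\|q_k-4q_{k-1}(\cdot/2)\|\le C(1+K\beta_k+K\beta_{k-1}).$$
So (4) holds for a suitable $C_3$.

Comparison with the tangent plane of $\gamma$ gives $|P_k-\gamma|\le Cy_k^2$ on $B(z^*,y_k)$, with $C$ independent of $y_0$. Since $|\gamma|\le1/4$ and $\delta_k\le y_k^2$, all the $B_k$ lie in the plank if $y_0$ is small.

By Lemma 3, at least $K/2$ indices satisfy $K\beta_k\le C$. For such an index, Markov's inequality gives $|\gamma-P_k|\le\delta_k/2$ on at least half of the annulus under $B_k$, once $C_4$ is large. Above that part of the annulus, $B_k$ contains $\{|t-\gamma|\le\omega\}$. So the average of $f$ on $B_k$ is at most $\lambda-\varepsilon\omega/(2\delta_k)$, and (5) exceeds $\lambda$ with probability at most $\pi$.

With probability at least $1-2\pi$, this happens for at most half of these indices. The score is then at most $\lambda$. ∎

*Proof of Theorem 2.* We may assume that $W$ is below a small constant, since $R\le1$. For $d=2$ we may assume $W=C_0w$, since $I(W)\asymp I(C_0w)$. As $I(W)\le2lw^{3/2}$, we have $l\ge1/W$. So the Poisson number exceeds $l$ with probability at most $e^{-cl}\le CW$, and we may work with a Poisson process.

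Call a pair (ball, representative) *misleading* in either of two cases:

- all its planks are inner and its median score exceeds $\lambda$;
- at least three quarters of its planks are outer and its median score is at most $\lambda$.

In both cases at least $M/4$ independent scores err. By Proposition 2, this has probability at most $2^M\eta^{M/4}$, where $M\asymp(r^2/W)^{m/2}$.

Fix $x\in\mathcal N$ with $|s(x)|\ge CW$. Let $j$ be the first index with $|s(x)|>2\kappa r_j^2$. Then $r_j^2\ge c|s(x)|$, so $r_j\ge C_2\sqrt W$. For $i<j$ we have $|s(x)|\le2\kappa r_i^2\le r_i/8$, provided $r_0$ is small.

Let $\mathcal E$ be the event that none of the following pairs is misleading: those of radius $r_0^2$ used in $\Lambda_0$, and those with ball $B(x,r_i)$, $i<j$, whose representative is within $(\kappa+1)r_i^2$ of $s$ on that ball. By Lemma 4(c) and a union bound, a sufficiently small constant $\eta$ gives
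$$\mathbb P(\mathcal E^c)\le C\exp\{-(r_j^2/W)^{m/2}\}\le C\exp\{-c(|s(x)|/W)^{m/2}\}.\tag{11}$$

Work on $\mathcal E$. By Lemma 4(a), $\Lambda_i(s)\le\lambda$ for $i\le j$. We show by induction on $i\le j$ that every candidate with $s'(x_0)<0<s'(x_1)$ and $\Lambda_i(s')\le\lambda$ satisfies
$$\|s'-s\|_{B(x,r_i)}\le\kappa r_i^2.\tag{12}$$

For $i=0$, put $\delta=r_0^2$. Suppose that $s'(p)=0$ and $|s(p)|>2\delta$. Take $x'\in\mathcal N$ within $W$ of $p$. The representative of $s'$ for $B(x',\delta)$ has planks, and they lie in $\{|s|\ge2W\}$, so they are outer. Then $\Lambda_0(s')>\lambda$, a contradiction.

Hence $s'$ does not vanish on the connected sets $\{s>2\delta\}$ and $\{s<-2\delta\}$. Its signs there agree with those of $s$, because the sets contain $x_1$ and $x_0$. Signed distance is monotone under inclusion of sets, so (G2) in Appendix B gives $|s'-s|\le2\delta\le\kappa r_0^2$.

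Now let $i<j$ and $\Lambda_{i+1}(s')\le\lambda$. By (12), the representative of $s'$ for $B(x,r_i)$ is within $(\kappa+1)r_i^2$ of $s$. Its absolute value at $x$ is then at most $r_i/4$. It is not misleading, so more than a quarter of its planks are not outer. Lemma 4(b) gives
$$\|s'-s\|_{B(x,r_i)}\le(\kappa/4-1)r_i^2+W/8\le\kappa r_{i+1}^2 .$$
This completes the induction.

Thus $|\hat s_i(x)-s(x)|\le\kappa r_i^2$ for all $i\le j$. The algorithm stops by step $j$, with the right sign. So (11) bounds the probability of an error at $x$. With other constants, its last expression bounds the probability of an error at every point of $S$. Integrating, with $f\le2$ and $\mu\{|s|\le u\}\le Cu$, gives $R\le CW$. ∎

*Proof of Theorem 3.* Here $N$ counts the original sample. Balls form a Vapnik–Chervonenkis class, so for $k$ iid points
$$\mathbb E\sup_B|N(B)-\mathbb EN(B)|\le C\sqrt k,\tag{13}$$
where $B$ ranges over all balls (Devroye and Lugosi, 2001).

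*Part 1.* Consider balls $B(x,h)\subset S$, and put $\pi_h=F(2h)\mu(B(0,h))$. If $|s(x)|\ge3h$, the ball has probability at least $\pi_h$. If $|s(x)|\le h/2$, it has probability at most $\pi_h-c\varepsilon wh^{d-1}$. Also $F(2h)\ge\varepsilon$.

Define the two *cores* as $\{\pm s>4h\}\cap B(0,3-2h)$. They are connected, and each contains its labelled point. Apply (13) and Markov's inequality. Outside an event of probability $Ch^{1-d}\theta^{-1/2}$, every ball of radius $h/4$ centred in a core contains a sample point. Outside the same event, all points within $h/4$ of a core have larger counts than all points with $|s|\le h/2$.

Each sample point in a core is then joined to the labelled point of that core by a sequence of these high-count points, with steps shorter than $h$. Until a point with $|s|\le h/2$ is selected, all assigned labels are correct, because the other points of opposite classes are more than $h$ apart. During that time, the first unlabelled point of any unfinished sequence is a unanimous candidate, and it is preferred to every point with $|s|\le h/2$. So both cores are labelled correctly. Their complement has probability at most $Ch$.

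*Part 2.* Let $\bar n=(l-1)\mathbb P\{X\in B(0,h)\}$. If $\bar n\le n_0$, then with probability at least $c(n_0)$ no other point lies within $h$ of $X_1$, and $X_1$ is never labelled. We may therefore assume that $\bar n$ is large in terms of $\theta_0$.

Condition on $X_1\in B(e/2,1/8)$. This event has probability at least $c$, and it puts $X_1$ in class 1. For the other $l-1$ points, every ball of radius $h$ in $S$ has expected count at least
$$\bar n\,(1-C\varepsilon\min\{1,w/h\})\ge\bar n-C\sqrt{\theta_0\bar n}.$$
Put $t=\bar n-L\sqrt{\bar n}$, with $L$ large in terms of $\theta_0$.

First replace those points by a Poisson process with the same mean measure. Take a planar square with diagonal $[x_0,X_1]$ and a grid on it with mesh between $h/8$ and $h/4$. The square stays at distance at least $1/4$ from $0$ and from $\partial S$. Call a site $z$ *open* if $B(z,h/4)$ contains a point of the process and $N(B(x,h))\ge t$ for all $x\in B(z,h/4)$.

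Apply (13) conditionally on $N(B(z,2h))$. It shows that the probability of a closed site is arbitrarily small when $L$ and $\bar n$ are large. The sites have a bounded range of dependence.

If no open path joins the corners $x_0$ and $X_1$, a path of closed sites, with diagonal steps allowed, separates them. Such a path with $i$ sites starts within $i$ steps of one of these corners. There are at most $Ci^28^i$ such paths, each containing at least $ci$ independent sites. So an open path exists with probability at least $3/4$.

Return to the iid sample. With probability at least $c(L)$ we have $N(B(0,2h))\le2^d(\bar n-(L+C)\sqrt{\bar n})$, by the normal approximation to the binomial law. Given this, (13) shows that with probability at least $1/2$ all points of $B(0,h)$ have counts below $t$.

Condition on both events. The number of points outside $B(0,2h)$ is then at least its mean. The Poisson process has no more points there with probability at least $1/2$. The existence of an open path is an increasing event, so it fails with conditional probability at most $2\cdot\frac14$.

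With probability at least $c(\theta_0)$, therefore, two things hold. A sequence of sample points with counts at least $t$ and steps shorter than $h$ joins $x_0$ to $X_1$. All neighbours of $x_1=0$ have counts below $t$.

While the sequence is unfinished and no sample point has label 1, its first unlabelled point is a unanimous candidate with count at least $t$. The selected point then also has count at least $t$. It is not a neighbour of $x_1$, so it receives label 0. By induction $X_1$ receives label 0, and exchangeability gives $L_h\ge c(\theta_0)$. ∎

## Appendix B

We use the following standard properties of $s\in\mathcal G$ (Federer, 1959; Gilbarg and Trudinger, 2001, Section 14.6).

- **(G1)** The function $s$ is 1-Lipschitz. On $\{|s|\le\tau/2\}$ it is $C^2$, with $|\nabla s|=1$ and $|\nabla^2s|\le2/\tau$. Moreover $\mu\{|s|\le u\}\le Cu$ for all $u>0$.
- **(G2)** For $|\delta|\le\tau/2$, the function $s-\delta$ is the signed distance to $\{s=\delta\}$. The sets $\{s>\delta\}$ and $\{s<\delta\}$ are connected, as are their intersections with $B(0,u)$ for $u\ge5/2$.

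We also use the entropy bound of Kolmogorov and Tikhomirov (1959). A $\delta$-separated family, in the supremum norm, of functions with bounded $C^2$ norm on a ball of $\mathbb R^m$ has at most $\exp(C\delta^{-m/2})$ elements.

**Lemma 4.** *The constants $C_2$, $C_5$, $\kappa\ge8$ and then $r_0$ can be chosen so that the following hold. Let $s$ be the true signed distance and $C_2\sqrt W\le r\le r_0$. Consider candidates with $|s'(x)|\le r/4$, and take all norms on $B(x,r)$.*

(a) *If $\|s'-s\|\le W/8$, all planks of $s'$ are inner.*

(b) *If $\|s'-s\|\le(\kappa+1)r^2$ and more than a quarter of the planks of $s'$ are not outer, then $\|s'-s\|\le(\kappa/4-1)r^2$.*

(c) *A $W/8$-separated family of candidates with $\|s'-s\|\le(\kappa+1)r^2$ has at most $\exp\{C(r^2/W)^{m/2}\}$ elements. For $r=r_0^2$, the condition on $\|s'-s\|$ can be dropped.*

*Proof.* Put $\nu=\nabla s(x)$ and $\nu'=\nabla s'(x)$. By (G1) and Taylor's formula, $\|s'-s\|\le(\kappa+1)r^2$ implies $|\nu-\nu'|\le(\kappa+C)r$. For small $r_0$ we thus have $|s(x)|\le r/2$ and $\nu'\cdot\nabla s\ge1/2$ on $B(x,r)$.

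(a) On a plank, $|s|\le W+W/8$, so $f\le\lambda$. On each line $x+z+\mathbb R\nu'$ through the plank, $s$ vanishes at a height $t(z)$ with $|t(z)-t'(z)|\le W/4$. Both $t$ and $t'$ have bounded second derivatives, by the implicit function theorem. Rescaling $t-t'$ gives a function $\gamma$ with $|\gamma|\le1/4$ and $\|\gamma\|_{C^2}\le C_5$. Points within height $w$ of $t(z)$ have $|s|\le w$, so there $f\le F(w)\le\lambda-\varepsilon$.

(b) The constants in this part do not depend on $\kappa$. On the planks, $t=-s'(x)+O(r^2)$. Hence
$$s(x+z+t\nu')=a(z)+O(r^2),\qquad a(z)=s(x)-(\nu\cdot\nu')s'(x)+\nu_\perp\cdot z,$$
where $\nu_\perp$ is the projection of $\nu$ on $\nu'^\perp$.

A plank that is not outer meets $\{|s|<2W\}$, so its subcube meets $\{|a|\le Cr^2\}$. If $\nu_\perp\ne0$, these subcubes lie in a slab of width $C(r^2/|\nu_\perp|+\sqrt W)$. They fill a quarter of a cube with side of order $r$, so
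$$\tfrac14\le C\big(r/|\nu_\perp|+\sqrt W/r\big).$$
For $C_2$ large this gives $|\nu_\perp|\le Cr$, and then $|a(0)|\le Cr^2$. Since $\nu\cdot\nu'>0$, it follows that $|\nu-\nu'|\le Cr$ and $|s(x)-s'(x)|\le Cr^2$. Taylor's formula gives $\|s-s'\|\le C''r^2$ with $C''\ge1$. Take $\kappa=4(C''+1)$.

(c) Near $x$, the surface of each such candidate is a graph
$$\{x+z+(-s(x)+r^2\psi(z/r))\nu:\ z\perp\nu,\ |z|\le3r\},\qquad\|\psi\|_{C^2}\le C .$$
This graph contains the nearest point of the surface to every point of $B(x,r)$. So two candidates differ on $B(x,r)$ by at most $r^2$ times the uniform distance between their functions $\psi$. Apply the entropy bound with $\delta=W/(8r^2)$.

For the constant radius $r=r_0^2$, the candidates are uniformly bounded and 1-Lipschitz on the ball. They split into a bounded number of classes of diameter at most $r^2$. The same argument applies to each class, with one of its members in place of $s$. ∎
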